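\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\TV}{\operatorname{TV}}
\begin{document}

\title{\textbf{On optimal estimation of the R\'enyi pseudodistance scale and other functionals of the errors in high-dimensional linear regression models with Gaussian design}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the error distribution of a linear model with Gaussian design can be learned when the coefficients cannot be estimated consistently. The error law lies in a small total variation neighborhood of a given bounded density with at most polynomial tails. Let the covariance be the identity, let $p\le n^{1+o(1)}$, and let the coefficients range over arbitrary uniformly bounded sets. Suppose that their minimax squared error has a limit $v>0$ which is stable under small relative changes of the sample size. We prove that the minimax exponent of a linear functional with bounded, nonconstant, one-sided continuous integrand is $\min\{1/2,\tau/(2v)\}$, where $\tau$ is the time for which the heat equation can be run backwards from the integrand. The same formula holds for the scale $\sigma_0$ defined by a simple root of the R\'enyi pseudodistance equation of order $\alpha$, with $\tau=\sigma_0^2/\alpha$. We obtain explicit exponents for unrestricted coefficients and unknown covariance when $p/n\to\kappa$, for all but countably many $\kappa\in(0,1)$, and for bounded $s$-sparse coefficients when $s\log(p/s)$ is proportional to $n$ and $s=o(p)$. In the unrestricted model with nearly normal errors, the R\'enyi scale is root-$n$ estimable if $\kappa<1/(1+\alpha)$ and is not if $\kappa>1/(1+\alpha)$, while the median absolute error and the Huber and biweight scales admit no polynomial rate. The results are information-theoretic: our estimators take exponential time.
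\end{abstract}

\section{Introduction}

We work with the linear regression model (LRM)
\begin{equation}\label{model}
Y_i=X_i^T\beta+U_i,\qquad i=1,\dots,n,
\end{equation}
in which $X_i\sim N(0,I_p)$, the errors $U_i$ have an unknown law $F$, and all these variables are independent. The vector $\beta$ belongs to a set $\Theta_n\subset\R^p$, for instance a set of sparse vectors, and $p=p_n$ grows with $n$. Our interest is in $F$, and above all in its robust scales, which are needed to tune a robust fit and to flag outliers.

Castilla, Ghosh, Jaenada and Pardo (2020) estimated $\beta$ and the scale jointly. They added a nonconcave penalty to the loss
\begin{equation}\label{loss}
-\frac1n\sum_{i=1}^n\sigma^{-\alpha/(1+\alpha)}\exp\Big(-\frac{\alpha(Y_i-X_i^T\beta)^2}{2\sigma^2}\Big),
\end{equation}
which comes from the R\'enyi pseudodistance (RP) of Jones et al.\ (2001). Their Theorem 9 states the rate $n^{-1/2}$ for the scale, with normal errors and $o(n)$ active variables. They single out the accuracy of the scale as the main advantage of the method in simulations, and they leave general error laws for future work. This raises two questions. Is there a mathematical reason to prefer the RP scale in high dimension? And up to which dimension can it, or any other feature of $F$, be estimated at the usual rate?

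It has long been known that residuals misrepresent the errors when there are many parameters; see Portnoy (1986) and Mammen (1996). Maronna and Yohai (2010) proposed corrections for the resulting bias of robust scales. For the variance there is a precise theory, developed by Dicker (2014) and Verzelen and Gassiat (2018), among others. The closest work to ours is El Karoui and Purdom (2018). They observed that prediction residuals are errors plus independent Gaussian noise, and proposed to deconvolve them. For deconvolution from independent observations the optimal rates are known; see Fan (1991) and, for linear functionals, Butucea and Comte (2009). Those lower bounds do not apply to (\ref{model}), where the statistician sees the whole design and need not use residuals at all. Recently, Fan, Shen, Wang and Wu (2026) determined the sample size needed in the related problem of learning a prior on the coefficients.

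The error in estimating $\beta$ when $F$ is known is much better understood. Bean et al.\ (2013) derived the best convex M-estimator for log-concave errors. Barbier et al.\ (2019) proved a formula for the Bayes error in proportional dimension, and Reeves, Xu and Zadik (2019) found a sharp threshold for binary sparse signals.

In this paper we show that the second problem determines the first. For arbitrary bounded parameter sets, under the conditions of Theorem \ref{main}, the exponents for learning $F$ are those of a Gaussian deconvolution whose noise variance is the minimax squared error for $\beta$. The error law need not be close to normal and need not have a mean. It follows that the RP scale can retain a polynomial rate, and even the root-$n$ rate, in dimensions where the classical robust scales have none.

The proof uses no formula for the likelihood of the mixture over $\beta$. Its main tool is an inequality that bounds the Fisher information of the whole sample about $F$ by what a slightly larger sample reveals about one error. We combine it with a strong converse for the estimation of $\beta$, valid for every bounded parameter set. The converse adapts the blowing-up idea of Ahlswede, G\'acs and K\"orner (1976), in the reverse hypercontractive form of Mossel, Oleszkiewicz and Sen (2013) and Liu, van Handel and Verd\'u (2020). Sections 2 and 3 contain the definitions and the theorems, Section 4 the estimator, and Section 5 the lower bound. The longer proofs are in the Appendix.

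\section{Functionals of the errors in the high-dimensional LRM}

\subsection{Neighborhoods and risks}

We write $\varphi_t$ for the $N(0,t)$ density, with $g*\varphi_0=g$, and $\TV(F,G)=\sup_A|F(A)-G(A)|$. The norm $\|\cdot\|$ is Euclidean, $D_m$ denotes the first $m$ observations, and estimators may be randomized. We fix a central law $F_0$ and let $F$ range over
\[
\Nb_\eta=\Nb_\eta(F_0)=\{F:\TV(F,F_0)\le\eta\}.
\]
This set contains every gross-error law $(1-\eta)F_0+\eta G$. We use two conditions.
\begin{enumerate}
\item[(A1)] $F_0$ has a density with $f_0(u)\le K(1+|u|)^{-1-\nu}$, for some $K<\infty$ and $\nu\in(0,1]$.
\item[(A2)] $\|\beta\|\le B$ for all $\beta\in\Theta_n$, where $B>0$ does not depend on $n$.
\end{enumerate}
For a real functional $\theta(F)$, let $R_n(\theta,\eta)$ be the infimum of all $x$ for which some estimator satisfies
\[
\PP_{\beta,F}\big(|\widehat\theta-\theta(F)|>x\big)\le1/4\qquad\text{for all }\beta\in\Theta_n,\ F\in\Nb_\eta .
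\]
The local minimax exponent is
\[
e(\theta)=\lim_{\eta\downarrow0}\liminf_{n\to\infty}\frac{-\log R_n(\theta,\eta)}{\log n}.
\]
Thus $e(\theta)$ is the supremum of the $a$ such that the rate $n^{-a}$ is attainable on some fixed neighborhood.

\subsection{Linear functionals and the RP scale}

For $\alpha>0$, the population equation for the scale associated with (\ref{loss}) is
\[
\Lambda_F(\sigma):=\int\chi_\alpha(u/\sigma)\,dF(u)=0,\qquad
\chi_\alpha(u)=\Big(u^2-\frac1{1+\alpha}\Big)e^{-\alpha u^2/2}.
\]
Let $\sigma_0>0$ be a simple root of $\Lambda_{F_0}$. The integrand and its derivative in $\sigma$ are bounded, locally uniformly in $\sigma$. Hence there is a compact interval $J$ around $\sigma_0$ such that, for small $\eta$ and all $F\in\Nb_\eta$, $|\Lambda_F'|$ is uniformly bounded away from $0$ and $\infty$ on $J$ and $\Lambda_F$ has exactly one root in $J$. We call this root the RP scale $\sigma_\alpha(F)$. It tends to $\sigma_0$ as $\TV(F,F_0)\to0$.

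\begin{definition}\label{def}
We consider the following functionals $\theta$, each with a smoothness index $\tau(\theta)$.
\begin{enumerate}
\item[i)] $\theta(F)=\int\chi\,dF$, where $\chi$ is bounded, nonconstant, and right-continuous or left-continuous. Here
\[
\tau(\theta)=\sup\{t\ge0:\chi=g*\varphi_t\text{ for some bounded Borel }g\}\in[0,\infty].
\]
\item[ii)] $\theta(F)=\sigma_\alpha(F)$. Here $\tau(\theta)=\sigma_0^2/\alpha$.
\end{enumerate}
\end{definition}

\subsection{The minimax error of the coefficients}

Let $V_n(m)$ be the infimum of all $v$ for which some estimator based on $m$ observations satisfies $\PP_{\beta,F_0}(\|\widehat\beta-\beta\|^2\le v)\ge1/2$ for all $\beta\in\Theta_n$. The error law is known in this definition. Put
\[
v_-=\lim_{t\downarrow1}\liminf_{n\to\infty}V_n(\lfloor tn\rfloor),\qquad
v_+=\lim_{t\uparrow1}\limsup_{n\to\infty}V_n(\lfloor tn\rfloor).
\]
Since $V_n$ is nonincreasing, $v_-\le v_+$. The two are equal whenever $V_n(\lfloor tn\rfloor)$ converges to a function of $t$ that is continuous at $t=1$.

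\section{Minimax rates of convergence}

Our main result requires no structure of the parameter sets.

\begin{theorem}\label{main}
Assume (A1), (A2) and $v_->0$, and let $d=\limsup\log p/\log n\in[0,\infty]$. Every functional of Definition \ref{def} satisfies
\begin{equation}\label{bounds}
\min\Big\{\frac12,\ \frac{\tau(\theta)}{2v_+},\ 1-\frac d2\Big\}\le e(\theta)\le\min\Big\{\frac12,\ \frac{\tau(\theta)}{2v_-}\Big\}.
\end{equation}
In particular, if $p\le n^{1+o(1)}$ and $v_-=v_+=v$, then $e(\theta)=\min\{1/2,\tau(\theta)/(2v)\}$. If $p=O(n)$ and $\tau(\theta)>v_+$, then $R_n(\theta,\eta)\asymp n^{-1/2}$ for all small $\eta>0$.
\end{theorem}

The classical robust scales have scores that are constant outside a bounded interval. Examples are the median of $|U|$, Huber's Proposal 2 scale and the biweight M-scale, all taken about zero.

\begin{theorem}\label{classical}
Assume (A1), (A2) and $v_->0$. Let $\chi$ have bounded variation, be constant outside a bounded interval, and not be almost everywhere constant. Let $\theta$ map $\Nb_\eta$, $\eta>0$, into a compact subset of $(0,\infty)$ and solve $\int\chi(u/\theta(F))\,dF(u)=0$ whenever $F$ has a density. Then, for some $C$ and all large $n$,
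\[
R_n(\theta,\eta)\ge\exp\big(-C\sqrt{\log n}\big).
\]
\end{theorem}

We now evaluate the exponent in two models. Let $H(v)$ be the differential entropy of $f_0*\varphi_v$. Under (A1), $H$ is continuous, strictly increasing, concave and unbounded on $[0,\infty)$. For $\kappa\in(0,1)$ the function
\[
\Phi(v)=2H(v)-\kappa\log v
\]
attains its minimum on $(0,\infty)$. The minimum value is concave in $\kappa$, and $-\log v$ is a supergradient for each minimizer $v$. So the minimizer is unique for all but countably many $\kappa$.

\begin{theorem}\label{dense}
Assume (A1). Let $\Theta_n=\R^p$ and $p/n\to\kappa\in(0,1)$. Let $X_i\sim N(0,\Sigma)$ with $\Sigma$ positive definite and unknown, the risk being also uniform in $\Sigma$. If $\Phi$ has a unique minimizer $v_*$, then every functional of Definition \ref{def} satisfies
\[
e(\theta)=\min\Big\{\frac12,\ \frac{\tau(\theta)}{2v_*}\Big\}.
\]
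If $\tau(\theta)>v_*$, then $R_n(\theta,\eta)\asymp n^{-1/2}$ for all small $\eta>0$. The conclusion of Theorem \ref{classical} also holds.
\end{theorem}

With $p$ replaced by $s$, this describes what an oracle that knows a support of size $s\sim\kappa n$ can achieve. The next theorem treats an unknown support and includes nonpolynomial dimensionality.

\begin{theorem}\label{sparse}
Assume (A1), and let $\Theta_n=\{\beta:\|\beta\|_0\le s,\ \|\beta\|\le B\}$ in model (\ref{model}). Suppose that
\[
p/s\to\infty,\qquad s\log(p/s)/n\to\delta\in(0,\infty),\qquad \log p/\log n\to d\in[1,\infty].
\]
Let $v_\delta$ solve $H(v_\delta)-H(0)=\delta$. Then $v_-=v_+=\min\{B^2,v_\delta\}$, and every functional of Definition \ref{def} satisfies
\[
e(\theta)=\min\Big\{\frac{\tau(\theta)}{2\min\{B^2,v_\delta\}},\ \Big(1-\frac d2\Big)_+\Big\}.
\]
\end{theorem}

\begin{remark}
Let $F_0=N(0,\sigma_0^2)$. With $x=\sigma_0^2/\sigma^2$ we have $\Lambda_{F_0}(\sigma)=(x-1)/\{(1+\alpha)(1+\alpha x)^{3/2}\}$, so $\sigma_0$ is a simple root. Also $v_*=\sigma_0^2\kappa/(1-\kappa)$ and $v_\delta=\sigma_0^2(e^{2\delta}-1)$. Theorem \ref{dense}, and Theorem \ref{sparse} with $B^2\ge v_\delta$, give respectively
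\[
e(\sigma_\alpha)=\min\Big\{\frac12,\frac{1-\kappa}{2\alpha\kappa}\Big\}
\qquad\text{and}\qquad
e(\sigma_\alpha)=\min\Big\{\frac1{2\alpha(e^{2\delta}-1)},\Big(1-\frac d2\Big)_+\Big\}.
\]
In the first model the root-$n$ rate is attainable for $\kappa<1/(1+\alpha)$. For $\kappa>1/(1+\alpha)$ it is attainable on no neighborhood, although the residual sum of squares attains it for exactly normal errors. For the value $\alpha=0.3$ favored by Castilla et al.\ (2020), the threshold is $10/13$.
\end{remark}

\begin{remark}
By de Bruijn's identity, $v_*I(f_0*\varphi_{v_*})=\kappa$, where $I$ is the Fisher information for location. This is the equation of Bean et al.\ (2013), and $\Phi$ chooses among its roots. If $F_0$ is not normal and has finite variance, the Cram\'er--Rao inequality gives $v_*<\kappa\operatorname{Var}(U)/(1-\kappa)$. The relevant noise level is then strictly below that of the least squares prediction residuals.
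\end{remark}

\section{Estimation algorithm}

Fix $\omega_0>0$, depending only on $K$ and $\nu$, such that $\int\cos(\omega_0u)\,dF_0\ge3/4$. Then
\[
c_F:=\int\cos(\omega_0u)\,dF\ge1/2\qquad\text{for all }F\in\Nb_{1/8}.
\]

\subsection{Selection and amplification}

\begin{proposition}\label{select}
Let $0<r<r'$. There is $c_1=c_1(r,r',\omega_0)>0$ with the following property. Suppose that $F\in\Nb_{1/8}$ and that a list of at most $e^{c_1k}$ vectors contains one within $r$ of $\beta$. Given $k$ new observations, any maximizer of $\sum_i\cos(\omega_0(Y_i-X_i^Tb))$ over the list is within $r'$ of $\beta$, with probability at least $1-2e^{-c_1k}$.
\end{proposition}

\begin{proof}
Each summand has mean $c_F\exp(-\omega_0^2\|b-\beta\|^2/2)$. Put $x=(e^{-\omega_0^2r^2/2}-e^{-\omega_0^2r'^2/2})/4$. It suffices that all the averages differ from their means by less than $x$. Apply Hoeffding's inequality and take $c_1=x^2/4$.
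\end{proof}

The next result turns an estimator that is rarely right under $F_0$ into one that is almost always right on a neighborhood. It is used for both the upper and the lower bounds.

\begin{proposition}\label{amplify}
Assume (A1), and let $0<r<r'$ and $\gamma>0$. There are $c,\eta>0$ and a sequence $\epsilon_m\to0$, depending only on $r,r',\gamma,B,K,\nu$, such that the following holds for every $p$ and every $\Theta\subset\{\|\beta\|\le B\}$. If an estimator based on $m$ observations satisfies
\[
\PP_{\beta,F_0}(\|\widehat\beta-\beta\|\le r)\ge e^{-cm}\qquad\text{for all }\beta\in\Theta,
\]
then some estimator based on $m+\lceil\gamma m\rceil$ observations satisfies
\[
\PP_{\beta,F}(\|\widetilde\beta-\beta\|>r')\le\epsilon_m\qquad\text{for all }\beta\in\Theta,\ F\in\Nb_\eta.
\]
\end{proposition}

\subsection{The proposed estimator}

A \emph{pilot of radius $r$} is an estimator $\widetilde\beta$ that uses the first $\lfloor(1-\gamma)n\rfloor$ observations and satisfies $\PP_{\beta,F}(\|\widetilde\beta-\beta\|>r)\to0$ uniformly on $\Theta_n\times\Nb_\eta$, for some $\gamma,\eta>0$. We deconvolve its prediction residuals, as El Karoui and Purdom (2018) do. The noise variance is estimated by a U-statistic in the spirit of Dicker (2014), modified so that the errors need no moments.

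\medskip\noindent\textbf{Algorithm 1.} (Input: a pilot of radius $r$ and a number $0<t<\tau(\theta)$.)
\begin{enumerate}
\item Take two blocks of $m=\lfloor\gamma n/2\rfloor$ unused observations, and put $W_i=Y_i-X_i^T\widetilde\beta$.
\item On the first block put $\xi_i=X_i\sin(\omega_0W_i)$. Let $\widehat v$ be the projection onto $[0,r^2]$ of
\[
\frac{\{m(m-1)\}^{-1}\sum_{i\ne j}\xi_i^T\xi_j}{\omega_0^2\{m^{-1}\sum_i\cos(\omega_0W_i)\}^2},
\]
with $\widehat v=0$ if the denominator vanishes.
\item Put $T=\sqrt{\log n}/r$ and $\zeta(\omega)=\min\{1,(T+1-|\omega|)_+\}$. Let $\mathcal K$ have Fourier transform $\zeta(\omega)e^{(\widehat v-t)\omega^2/2}$. On the second block compute $f_n(y)=m^{-1}\sum_i\mathcal K(y-W_i)$.
\item For a linear functional with $\chi=g*\varphi_t$, return $\int gf_n$. For the RP scale, shrink $J$ so that $\sigma^2>\alpha t$ on $J$, write $\chi_\alpha(\cdot/\sigma)=g_\sigma*\varphi_t$, and return a minimizer of $|\int g_\sigma f_n|$ over $J$.
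\end{enumerate}
Here $g_\sigma$ is a quadratic polynomial times $\varphi_{\sigma^2/\alpha-t}$, as one sees by taking Fourier transforms.

\begin{proposition}\label{upper}
Assume (A1) and $p=o(n^2)$, and suppose that a pilot of radius $r$ exists. For $0<t<\tau(\theta)$ and small $\eta$,
\[
R_n(\theta,\eta)\le O(\sqrt p/n)+
\begin{cases}O(n^{-1/2})&\text{if }t>r^2,\\ n^{-t/(2r^2)+o(1)}&\text{if }t\le r^2.\end{cases}
\]
\end{proposition}

\section{An information inequality for the errors}

In this section $\beta$ is drawn from a prior, independently of the covariates and errors. If $F$ is perturbed with score $h$, the score of the data is $S_m=\E[\sum_{i\le m}h(U_i)\mid D_m]$. Its variance contains $m(m-1)$ cross terms, because all the errors are linked through the posterior of $\beta$. The following inequality controls these terms for every prior.

\begin{proposition}\label{info}
Let $h$ be bounded with $\E h(U_1)=0$. For all $N>n$,
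\[
\E S_n^2\le\frac{N^2}{N-n}\,\E\big(\E[h(U_N)\mid D_N]\big)^2 .
\]
\end{proposition}

\begin{proof}
Put $J_m=\E S_m^2$ and $A_m=\E(\E[h(U_m)\mid D_m])^2$. We may assume $J_n>0$. Since $U_m$ is independent of $D_{m-1}$, the sequence $S_m$ is a martingale and $\E[S_{m-1}h(U_m)]=0$. By exchangeability and the Cauchy--Schwarz inequality,
\[
J_m=m\,\E[S_mh(U_m)]=m\,\E\big[(S_m-S_{m-1})\,\E[h(U_m)\mid D_m]\big]\le m\sqrt{(J_m-J_{m-1})A_m}.
\]
Also $A_m=\E(\E[h(U_1)\mid D_m])^2$ is nondecreasing in $m$. For $n<m\le N$ we obtain
\[
\frac1{J_{m-1}}-\frac1{J_m}\ge\frac{J_m-J_{m-1}}{J_m^2}\ge\frac1{N^2A_N}.
\]
Summing over $m$ gives $1/J_n\ge(N-n)/(N^2A_N)$.
\end{proof}

We apply this to oscillating perturbations. Fix $\eta\in(0,1)$ and $r,L>0$, and put
\[
w=(r^{-2}+L^{-1})^{-1},\qquad T_n=\sqrt{(\log n)/w}.
\]
For $x\in\R$ let $\mathcal C_x$ be the standard Cauchy density centered at $x$. Define
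\begin{align*}
f^x&=(1-\eta/2)f_0+(\eta/2)\,f_0*\mathcal C_x,\\
g_{x,b,T}(u)&=(\log n)^{-2}\varphi_L(u-x)\big\{\cos(T(u-x)+b)-e^{-LT^2/2}\cos b\big\}.
\end{align*}
Note that $\int g_{x,b,T}=0$. We identify a law with its density.

\begin{proposition}\label{lower}
Assume (A1), (A2) and $r^2<v_-$. For all large $n$, simultaneously for all $x,b\in\R$ and $T\ge T_n$, both $f^x$ and $f^x+g_{x,b,T}$ are densities in $\Nb_\eta$, and every functional $\theta$ on $\Nb_\eta$ satisfies
\[
R_n(\theta,\eta)\ge\tfrac12\big|\theta(f^x+g_{x,b,T})-\theta(f^x)\big|.
\]
\end{proposition}

\section{Conclusions}

For Gaussian designs with $p\le n^{1+o(1)}$, bounded parameter sets and a stable positive limit of the minimax error of the coefficients, that limit determines the local minimax exponent of every functional of Definition \ref{def}. The Gaussian factor in the RP score gives this scale a positive smoothness index, which the classical robust scales lack. The parameter $\alpha$ therefore has a role beyond the usual compromise between efficiency and robustness: it sets the dimension up to which the scale is root-$n$ estimable.

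Some questions remain. We have not determined the factors $n^{o(1)}$, nor whether the exact rate $n^{-1/2}$ holds at the threshold. The upper bound rests on the normality of the covariates. Finally, our pilots search exponentially long lists. Algorithm 1 accepts any pilot, but we do not know when the optimal exponent can be reached in polynomial time.

\appendix
\section{Proof of the main results}

Constants $c$ and $C$ may change from line to line and do not depend on $n$. We write $\hat g(\omega)=\int e^{i\omega u}g(u)\,du$, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables.

We record some facts about (A1). Since $1+|y|\le(1+|y-a|)(1+|a|)$, the density $f_u:=f_0*\varphi_u$ satisfies (A1) with constant $K(1+\sqrt u)^2$. On a class of densities satisfying (A1) with common constants, $\int f^{1-\nu/4}$ is bounded and, by dominated convergence, the entropy is continuous in $L^1$. The stated properties of $H$ follow from this, from de Bruijn's identity $H'(v)=I(f_v)/2$, from the monotonicity of $I(f_v)$, and from the bound
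\begin{equation}\label{coercive}
2H(v)\ge\max\{-2\log K,\ \log(2\pi ev)\}.
\end{equation}

\subsection{Proof of Proposition \ref{amplify}}

Let $\varepsilon=\min\{1/2,c_1\gamma/7\}$, with $c_1$ from Proposition \ref{select}. Let $\mu$ be the law of $(X,Y)$ when $X\sim N(0,I_p)$ and $Y$ is independent of $X$ with density $(\nu/2)(1+|y|)^{-1-\nu}$. Replace each of the first $m$ observations, independently with probability $\varepsilon$, by a draw from $\mu$, and apply $\widehat\beta$. Do this $\lceil e^{6\varepsilon m}\rceil$ times, always starting from the original data. Select one result by Proposition \ref{select}, using the other $\lceil\gamma m\rceil$ observations. It suffices to show that the list contains a vector within $r$ of $\beta$ with probability tending to one uniformly.

Fix $\beta\in\Theta$, and let $P$ and $P'$ be the laws of one observation under $F_0$ and $F$. We have $dP/d\mu\le(2K/\nu)(1+|x^T\beta|)^2$, and hence
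\[
1\le\int(dP/d\mu)^2\,d\mu\le C_0:=2K(1+B)^2/\nu .
\]
Let $Mg=(1-\varepsilon)g+\varepsilon\int g\,d\mu$. Choose $\lambda\in(0,1/2]$ and $\eta\in(0,1/8]$ with $(4\lambda^2+\eta)\sqrt{C_0/\varepsilon}\le\varepsilon\lambda$. We claim that, for $g$ bounded away from $0$ and $\infty$,
\begin{equation}\label{one}
\E_{P'}(Mg)^{-\lambda}\cdot\E_Pg^\lambda\le e^{3\varepsilon\lambda}.
\end{equation}
Normalize $\int g\,d\mu=1$ and put $G=Mg$. Then $G\ge\varepsilon$ and $\int G\,d\mu=1$, so $\E_PG^{1/2}\le C_0^{1/2}$ by the Cauchy--Schwarz inequality. Let $G'$ be an independent copy of $G$ under $P$. Since $\cosh(\lambda x)\le1+4\lambda^2\cosh(x/2)$,
\[
\E_PG^\lambda\,\E_PG^{-\lambda}=\E\cosh\big(\lambda\log(G/G')\big)\le1+4\lambda^2\,\E_PG^{1/2}\,\E_PG^{-1/2}\le1+4\lambda^2\sqrt{C_0/\varepsilon}.
\]
Moreover $\E_{P'}G^{-\lambda}\le\E_PG^{-\lambda}+\eta\varepsilon^{-1/2}$, $\E_PG^\lambda\le C_0^{1/2}$ and $g\le e^{2\varepsilon}G$. These bounds prove (\ref{one}).

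The inequality tensorizes. Let $M_1$ act on the first coordinate and $M_2$ on the others, and let $\|\cdot\|_\lambda$ be the $L^\lambda(P)$ quasi-norm in the first coordinate. Apply (\ref{one}) in that coordinate, and then the reverse Minkowski inequality $\|M_2g\|_\lambda\ge M_2\|g\|_\lambda$. This gives
\[
\E_{P'}(M_1M_2g)^{-\lambda}\le e^{3\varepsilon\lambda}(M_2\|g\|_\lambda)^{-\lambda}.
\]
By induction,
\[
\E_{P'^m}(M^{\otimes m}g)^{-\lambda}\le e^{3\varepsilon\lambda m}\big/\,\E_{P^m}g^\lambda,
\]
and monotone convergence extends this to bounded $g\ge0$.

Let $g(z)\in[0,1]$ be the probability that $\widehat\beta$ is within $r$ of $\beta$ on the data $z$, and take $c=\varepsilon\lambda$. Then $\E_{P^m}g^\lambda\ge e^{-cm}$. By Markov's inequality, $M^{\otimes m}g(D_m)>e^{-5\varepsilon m}$ except with probability $e^{-cm}$. Given the data, $M^{\otimes m}g(D_m)$ is the success probability of one repetition. So on this event all repetitions fail with probability at most $\exp(-e^{\varepsilon m})$.

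\subsection{Proof of Proposition \ref{upper}}

Condition on the pilot, put $\Delta=\beta-\widetilde\beta$, and suppose $v:=\|\Delta\|^2\le r^2$. The $W_i$ are independent with law $F*\varphi_v$, and
\[
\mu_0:=\E\cos(\omega_0W_1)=c_Fe^{-\omega_0^2v/2}\ge e^{-\omega_0^2r^2/2}/2.
\]
Gaussian integration by parts gives $\E\xi_1=\omega_0\mu_0\Delta$. Also $\E\xi_1\xi_1^T\preceq I_p$. The numerator in Step 2 therefore has mean $\omega_0^2\mu_0^2v$ and variance at most $4\omega_0^2r^2/m+2p/\{m(m-1)\}$. It follows that, uniformly in $\beta$ and $F$,
\begin{equation}\label{vhat}
|\widehat v-v|=O_P(n^{-1/2}+\sqrt p/n).
\end{equation}

Condition also on $\widehat v$, and suppose $|\widehat v-v|\le t/2$. Then $\E f_n=F*\varphi_t+F*k$, where
\[
\hat k(\omega)=\zeta(\omega)\big(e^{(\widehat v-v)\omega^2/2}-1\big)e^{-t\omega^2/2}+(\zeta(\omega)-1)e^{-t\omega^2/2}.
\]
The Cauchy--Schwarz and Plancherel relations give $\|k\|_1\le C(\|\hat k\|_2+\|\hat k'\|_2)$. The first term of $\hat k$ and its derivative are bounded by $C|\widehat v-v|(1+|\omega|^3)e^{-t\omega^2/4}$. The second vanishes on $[-T,T]$. Hence
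\[
\|k\|_1\le C|\widehat v-v|+CTe^{-tT^2/2}.
\]
In the same way $\|\mathcal K\|_1\le C$ if $t>r^2$, and $\|\mathcal K\|_1\le CT^2e^{(r^2-t)(T+1)^2/2}$ otherwise. For every bounded $g$, the bias and variance bounds give
\begin{equation}\label{linear}
\E\Big|\int g\,(f_n-F*\varphi_t)\Big|\le\|g\|_\infty\big(\|k\|_1+m^{-1/2}\|\mathcal K\|_1\big).
\end{equation}
Since $T^2=(\log n)/r^2$, (\ref{vhat}) and (\ref{linear}) prove the claim for linear functionals.

For the scale, let $\mathcal E(\sigma)=\int g_\sigma f_n-\Lambda_F(\sigma)$. We have $\sup_J|\mathcal E|\le|\mathcal E(\sigma_0)|+\int_J|\mathcal E'|$. The functions $g_\sigma$ and $\partial_\sigma g_\sigma$ are uniformly bounded, so (\ref{linear}) bounds $\sup_J|\mathcal E|$ at the same rate. For small $\eta$ the root $\sigma_\alpha(F)$ lies in $J$, and $|\widehat\sigma-\sigma_\alpha(F)|\le C|\Lambda_F(\widehat\sigma)|\le2C\sup_J|\mathcal E|$.

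\subsection{Two lemmas on posterior distributions}

\begin{lemma}\label{prior}
Assume (A1) and (A2), and let $0<r<r'$ and $\gamma>0$. There are $c>0$ and $m_0$ such that the following holds. If $m\ge m_0$ and $V_n(m+\lceil\gamma m\rceil)>r'^2$, then there is a finitely supported prior on $\Theta_n$ under which every estimator based on $m$ observations with errors $F_0$ has $\PP(\|\widehat\beta-\beta\|\le r)\le e^{-cm}$.
\end{lemma}

\begin{proof}
Take $c$ from Proposition \ref{amplify} for the radii $r$ and $(r+r')/2$. Let $\Theta\subset\Theta_n$ be a finite net of mesh at most $(r'-r)/2$. Translation is continuous in $L^1$, so we can make the mesh so small that passing to the nearest net point changes the law of $m+\lceil\gamma m\rceil$ observations by at most $1/4$ in total variation. If an estimator succeeded with probability at least $e^{-cm}$ at every point of $\Theta$, Proposition \ref{amplify} would give $V_n(m+\lceil\gamma m\rceil)\le r'^2$ for large $m$.

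The vectors of success probabilities of randomized estimators thus form a convex subset of $\R^\Theta$ disjoint from $[e^{-cm},\infty)^\Theta$. A separating hyperplane has nonnegative coefficients. Normalized, they give the prior.
\end{proof}

\begin{lemma}\label{replica}
For any prior and any data, let $q(r)$ be the supremum over estimators of $\PP(\|\widehat\beta-\beta\|\le r)$. Let $\beta'$ be a posterior draw, conditionally independent of $\beta$ given the data. For every integer $k\ge2$:
\begin{enumerate}
\item[i)] $\PP(\|\beta-\beta'\|^2\le2r^2)^{k^2}\le2k\,q\big(kr/(k-1)\big)$;
\item[ii)] $q(r)^k\le k^2\,\PP\big(\|\beta-\beta'\|^2\le2r^2k/(k-1)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Take posterior draws $\beta_1,\dots,\beta_k,\beta_1',\dots,\beta_k'$. Apply Jensen's inequality twice given the data, as in the standard count of complete bipartite subgraphs, and once more over the data. It shows that all $k^2$ inequalities $\|\beta_i-\beta_j'\|^2\le2r^2$ hold with probability at least the left side of i). With bars denoting group means,
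\[
\frac1{k^2}\sum_{i,j}\|\beta_i-\beta_j'\|^2=\frac1k\sum_i\|\beta_i-\bar\beta\|^2+\frac1k\sum_j\|\beta_j'-\bar\beta'\|^2+\|\bar\beta-\bar\beta'\|^2.
\]
On that event, some draw is therefore within $r$ of its group mean. It is then within $kr/(k-1)$ of the mean of the other $k-1$ draws in its group. For each of the $2k$ indices, the draw can play the role of $\beta$ and the mean of the others is a randomized estimator. A union bound proves i).

ii) If an estimator succeeds with probability $q$, then $k$ posterior draws are all within $r$ of it with probability at least $q^k$. In that case $(2k^2)^{-1}\sum_{i,j}\|\beta_i-\beta_j\|^2\le r^2$, so some pair has squared distance at most $2r^2k/(k-1)$.
\end{proof}

\subsection{Proof of Proposition \ref{lower}}

All bounds are uniform in $x$, $b$, $T\ge T_n$ and $t\in[0,1]$. Write $g=g_{x,b,T}$ and $f^{(t)}=f^x+tg$. The inequality $1+(a-z)^2\le2(1+a^2)(1+z^2)$ gives $f^x(u)\ge c/\{1+(u-x)^2\}$. Therefore $|g|\le C(\log n)^{-2}f^x$. For large $n$, $f^{(t)}$ is a density in $\Nb_\eta$, $f^{(t)}\ge f^x/2$, and $h=g/f^{(t)}$ satisfies $|h|\le1$.

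\medskip\noindent\emph{Step 1: posterior draws are far apart.}
Choose $r<r_1<r_2<\sqrt{v_-}$. For small $\gamma>0$ and $N=\lceil(1+\gamma)n\rceil$, we have $V_n(N+\lceil\gamma N\rceil)>r_2^2$ for all large $n$. Lemma \ref{prior} gives a prior with $q(r_1)\le e^{-cN}$ for $N$ observations with errors $F_0$. We fix this prior.

The same bound holds with errors $f^x$, because those data can be simulated by adding independent noise to the responses. Passing to $f^{(t)}$ multiplies probabilities by at most $\{1+C(\log n)^{-2}\}^N=e^{o(N)}$. Apply Lemma \ref{replica} i) with a fixed $k$ such that $kr/(k-1)\le r_1$. For errors $f^{(t)}$ and a posterior draw $\beta'$ given $D_{N-1}$, we obtain
\begin{equation}\label{far}
\PP(\|\beta-\beta'\|^2\le2r^2)\le e^{-cn}.
\end{equation}

\noindent\emph{Step 2: the information about one error.}
Let $\langle\cdot\rangle$ denote the posterior mean given $D_{N-1}$, and let $X=X_N$. Bayes' formula gives
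\[
A_N:=\E\big(\E[h(U_N)\mid D_N]\big)^2=\E\int\frac{\langle g(y-X^T\beta)\rangle^2}{\langle f^{(t)}(y-X^T\beta)\rangle}\,dy .
\]
The integrand is at most $\langle|g|(y-X^T\beta)\rangle$. So the region $|y-x|>\log n$ contributes at most $\PP(|\sqrt LZ+X^T\beta|>\log n)=O(n^{-2})$. By Jensen's inequality and (A2), $\E\exp\{\langle(X^T\beta)^2\rangle/(4B^2)\}\le\sqrt2$. So the event $\langle(X^T\beta)^2\rangle>(\log n)^2$ also contributes $O(n^{-2})$. Elsewhere, Jensen's inequality bounds the denominator below by
\[
\frac{c}{1+\langle(y-x-X^T\beta)^2\rangle}\ge\frac{c}{5(\log n)^2}.
\]
For the numerator use Plancherel's identity, and then integrate over $X$. By (\ref{far}),
\begin{align*}
\E\int\langle g(y-X^T\beta)\rangle^2dy&=\frac1{2\pi}\int|\hat g(\omega)|^2\,\E e^{-\omega^2\|\beta-\beta'\|^2/2}\,d\omega\\
&\le\frac1{2\pi}\int|\hat g(\omega)|^2\big(e^{-r^2\omega^2}+e^{-cn}\big)\,d\omega .
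\end{align*}
We have $|\hat g(\omega)|\le2(\log n)^{-2}e^{-L(|\omega|-T)^2/2}$. Completing the square bounds the last integral by $C(\log n)^{-4}(e^{-wT^2}+e^{-cn})$. Since $e^{-wT^2}\le1/n$, we conclude that $A_N\le C/\{n(\log n)^2\}$.

\medskip\noindent\emph{Step 3: the two mixtures.}
Let $Q_t$ be the law of $D_n$ under the prior and the errors $f^{(t)}$. Its density is a polynomial in $t$, with logarithmic derivative $S_n$. Proposition \ref{info} gives $\E_tS_n^2\le C(\log n)^{-2}$. Hence
\[
\TV(Q_0,Q_1)\le\frac12\int_0^1\E_t|S_n|\,dt\le\frac C{\log n}.
\]
A risk below $\frac12|\theta(f^{(1)})-\theta(f^{(0)})|$ would give a test of $Q_0$ against $Q_1$ with both errors at most $1/4$. This is impossible for large $n$.

\subsection{Proof of Theorem \ref{main}}

\emph{Attainability.} Let $v_+<r_1^2<r^2$. For some $t<1$ we have $V_n(\lfloor tn\rfloor)<r_1^2$ for all large $n$. Proposition \ref{amplify}, with $t(1+\gamma)<1$, gives a pilot of radius $r$. Proposition \ref{upper} then proves the left inequality of (\ref{bounds}) and the root-$n$ upper bound. When $d\ge2$ or $\tau(\theta)=0$, the left inequality follows simply from the boundedness of $\theta$.

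\medskip\noindent\emph{The parametric bound.} Fix $\beta$, and consider the laws $(1-\eta)F_0+\eta G_q$, where $G_q$ puts masses $q$ and $1-q$ at two fixed points. For suitable points, $\theta$ has a nonzero derivative in $q$ at $1/2$. For the scale, take $0$ and a large number. Comparing $q=1/2$ with $q=1/2+c/\sqrt n$ gives $R_n(\theta,\eta)\ge c'n^{-1/2}$.

\medskip\noindent\emph{Linear functionals.} Suppose $0<a<e(\theta)$, so that $a<1/2$ and $R_n(\theta,\eta)\le n^{-a}$ for some $\eta$ and all large $n$. We must show $\tau(\theta)\ge2av_-$. Fix $r^2<v_-$ and $L>0$, and put
\[
G(x,T)=\int\chi(x+u)\varphi_L(u)e^{iTu}\,du .
\]
Apply Proposition \ref{lower} with $b$ such that $e^{ib}G(x,T)=|G(x,T)|$. For $T\ge T_n$ we get
\[
|G(x,T)|\le2n^{-a}(\log n)^2+\|\chi\|_\infty e^{-LT^2/2}.
\]
Take $n=\lfloor e^{wT^2}\rfloor$, and note that $aw<L/2$, that $G$ is bounded, and that $|G|$ is even in $T$. Thus
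\begin{equation}\label{gabor}
|G(x,T)|\le C(1+T^4)e^{-awT^2}\qquad\text{for all }x,T\in\R.
\end{equation}
Fourier inversion gives $\chi(y)\varphi_L(y-x)=(2\pi)^{-1}\int G(x,T)e^{-iT(y-x)}dT$. This holds for almost every $y$, and hence for all $y$ by one-sided continuity. Multiply by $\varphi_L(y-x)$ and integrate in $x$:
\[
\chi(y)=\frac1{2\pi\|\varphi_L\|_2^2}\iint G(x,T)\,\psi_T(y-x)\,dx\,dT,\qquad\psi_T(u)=\varphi_L(u)e^{-iTu}.
\]
For $0<t<L$, a comparison of Fourier transforms shows that $\psi_T=k_T*\varphi_t$, where
\[
k_T(u)=\exp\Big(\frac{LtT^2}{2(L-t)}\Big)\varphi_{L-t}(u)\,e^{-iuTL/(L-t)} .
\]
Replace $\psi_T$ by $k_T$ in the double integral. By (\ref{gabor}), the result is a bounded function $g$ provided that $Lt/(L-t)<2aw$. Fubini's theorem then gives $\chi=(\operatorname{Re}g)*\varphi_t$. Letting $L\to\infty$ and $r^2\uparrow v_-$ proves $\tau(\theta)\ge2av_-$.

\medskip\noindent\emph{The RP scale.} Use Proposition \ref{lower} with $x=b=0$ and $T=T_n$. The number $\sigma_1=\sigma_\alpha(f^0)$ does not depend on $n$. Since $\Lambda_F'$ is bounded on $J$,
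\[
|\sigma_\alpha(f^0+g)-\sigma_1|\ge c\,|\Lambda_{f^0+g}(\sigma_1)|=c\Big|\int\chi_\alpha(u/\sigma_1)g(u)\,du\Big| .
\]
The function $\chi_\alpha(u/\sigma_1)\varphi_L(u)$ is an even polynomial of degree two times $\varphi_\ell(u)$, where $\ell=(\alpha/\sigma_1^2+1/L)^{-1}<L$. So the last integral equals
\[
(\log n)^{-2}\big\{(C_1-C_2T_n^2)e^{-\ell T_n^2/2}+O(e^{-LT_n^2/2})\big\},\qquad C_2\ne0.
\]
Hence $R_n(\sigma_\alpha,\eta)\ge n^{-\ell/(2w)-o(1)}$. Let $L\to\infty$, $r^2\uparrow v_-$ and $\eta\downarrow0$. Then $\sigma_1\to\sigma_0$ and $\ell/w\to\sigma_0^2/(\alpha v_-)$.

\subsection{Proof of Theorem \ref{classical}}

We may assume $\eta<1$. Use Proposition \ref{lower} with $x=0$, $L=1$ and any $0<r^2<v_-$, and let $\sigma_1=\theta(f^0)$. The densities $f^0+g$ are uniformly bounded. Also $\|\chi(\cdot/\sigma)-\chi(\cdot/\sigma')\|_1\le C|\sigma-\sigma'|$ on compact subsets of $(0,\infty)$. The scale equation therefore gives $|\theta(f^0+g)-\sigma_1|\ge c|\int\chi(u/\sigma_1)g(u)\,du|$. Let $\chi_\infty$ be the value of $\chi$ at infinity, and put
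\[
G(z)=\int\{\chi(u/\sigma_1)-\chi_\infty\}\varphi_1(u)e^{izu}\,du.
\]
Optimizing over $b$ and $T$, we obtain
\[
R_n(\theta,\eta)\ge c(\log n)^{-2}\Big\{\sup_{|T|\ge T_n}|G(T)|-Ce^{-T_n^2/2}\Big\}.
\]
The integrand of $G$ has compact support. So for suitable $c,a>0$, the entire function $G_1(z)=ce^{iaz}G(z)$ is bounded by one in the upper half-plane. It is not identically zero, so $G_1(iy)\ne0$ for some $y>0$. The Poisson kernel at $iy$ gives mass at least $c/T_n$ to $\{|T|\ge T_n\}$. The Poisson inequality for $\log|G_1|\le0$ yields
\[
\log|G_1(iy)|\le\frac c{T_n}\log\sup_{|T|\ge T_n}|G_1(T)| .
\]
The supremum is therefore at least $e^{-CT_n}$. Since $T_n\asymp\sqrt{\log n}$, the theorem follows.

\subsection{Proof of Theorem \ref{dense}}

We use the following case of Theorem 2 of Barbier et al.\ (2019). It is their formulas (3)--(7) for a Gaussian prior and an additive channel, with $v=\rho-q$.
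\begin{quote}
Let the errors be the sum of a bounded variable and an independent nondegenerate centered normal variable. Let $\widetilde H(v)$ be the entropy of their law convolved with $\varphi_v$. Let $\beta\sim N(0,\rho I_p/p)$, and take $m$ observations with $p/m\to\kappa'$. For almost every $\kappa'>0$, the function $2\widetilde H(v)-\kappa'\log v+\kappa'v/\rho$ has a unique minimizer $\widetilde v$ in $(0,\rho]$, and a posterior draw $\beta'$ satisfies $|\beta^T\beta'|\to\rho-\widetilde v$ in probability.
\end{quote}
We call such $\kappa'$ admissible. We apply the result to $F_j$, the law $F_0$ conditioned on $[-j,j]$ and then convolved with $\varphi_{1/j}$. For large $j$ it satisfies (A1) with constant $8K$, and $\TV(F_j,F_0)\to0$. As $(j,\rho,\kappa')\to(\infty,\infty,\kappa)$, the function above converges to $\Phi$ locally uniformly on $(0,\infty)$. By (\ref{coercive}) its minimizers stay in a compact subset of $(0,\infty)$. Therefore $\widetilde v\to v_*$.

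\medskip\noindent\emph{Lower bounds.} Take $\Sigma=I_p$, $0<r^2<v_*$ and $\eta>0$. Choose $j$, $\rho$ and an admissible $\kappa'<\kappa$ such that $\widetilde v>r^2$ and $\Nb_{\eta/2}(F_j)\subset\Nb_\eta(F_0)$. With $\lfloor n\kappa/\kappa'\rfloor$ observations, $\|\beta-\beta'\|^2\ge2\widetilde v-o_P(1)$. Lemma \ref{replica} ii) gives $q(r)\to0$. The ball of radius $\sqrt\rho+1$ has prior mass tending to one. So $v_-\ge r^2$ for this ball and the central law $F_j$. Apply Theorems \ref{main} and \ref{classical} to this submodel. Then let $r^2\uparrow v_*$ and $j\to\infty$, noting that $\sigma_\alpha(F_j)\to\sigma_0$.

\medskip\noindent\emph{Upper bounds.} Suppose first that $\Sigma=I_p$. By Proposition \ref{upper}, it suffices to construct a pilot of any radius $r>\sqrt{v_*}$. Choose $\sqrt{v_*}<r_0<r_1<r_2<r$. Choose $\gamma>0$ so small that $\kappa<1-4\gamma$ and that $\widetilde v<r_0^2$ for all large $j,\rho$ and admissible $\kappa'\in[\kappa,\kappa/(1-4\gamma)]$. Let $\X$ and $\mathbf Y$ contain the first $n_1=\lfloor(1-2\gamma)n\rfloor$ observations.

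\medskip\noindent\emph{Step 1: a crude estimator.} With probability tending to one, $\|\X\|\le3\sqrt{n_1}$. For a unit vector $z$, a volume bound gives $\PP(\|\X z\|_1\le4cn_1)\le(9c)^{n_1}$. The sphere has a $c$-net with at most $(3/c)^p$ points, and $\lim p/n_1<1$. So for small $c$, with probability tending to one, $\|\X z\|_1\ge cn_1\|z\|$ for all $z$. For large $M_0$ and small $\eta$, again with probability tending to one, at most $c^2n_1/144$ errors exceed $M_0$ in absolute value. Their rows contribute at most $cn_1\|z\|/4$ to $\|\X z\|_1$. Hence
\[
\|\mathbf Y-\X(\beta+z)\|_1-\|\mathbf Y-\X\beta\|_1\ge cn_1\|z\|/2-2M_0n_1 .
\]
Every least absolute deviation estimator is therefore within $r_L=4M_0/c$ of $\beta$. Let $\beta_L$ be the one with the smallest residual sum of squares.

\medskip\noindent\emph{Step 2: an accurate estimator on a large set.} Let $c_1$ be the constant of Proposition \ref{select} for the radii $r_2$ and $r$. Fix a large $\rho$ with $(1+2r_L)/\sqrt\rho\le c_1\gamma/2$, and put $B=\sqrt\rho+1$. Let $\eta_1$ be the neighborhood radius given by Proposition \ref{amplify} for $r_1,r_2,\gamma,B,8K,\nu$. Now fix a large $j$ with $\TV(F_j,F_0)\le\eta_1/2$. Finally fix an admissible $\kappa'$ with $1-4\gamma<\kappa/\kappa'<1-3\gamma$, and let $m=\lfloor n\kappa/\kappa'\rfloor$.

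Choose $k$ with $r_0^2+\rho/k<r_1^2$. Let $\widehat\beta$ be the average of $k$ posterior draws $\beta_l$, each multiplied by an independent random sign. With probability $2^{-k}$ these are the signs of $\beta^T\beta_l$. In that case $\beta^T\widehat\beta=\rho-\widetilde v+o_P(1)$ and $\|\widehat\beta\|^2\le\rho-\widetilde v+\rho/k+o_P(1)$, so that
\[
\|\widehat\beta-\beta\|^2\le\widetilde v+\rho/k+o_P(1).
\]
It follows that the set
\[
\mathcal G_n=\big\{\beta:\ \rho(1-p^{-1/3})\le\|\beta\|^2\le B^2,\ \ \PP_{\beta,F_j}(\|\widehat\beta-\beta\|\le r_1)\ge2^{-k-1}\big\}
\]
has prior mass at least $2^{-k-2}$ for large $n$. On $\mathcal G_n$ the prior density is at most $(2\pi e\rho/p)^{-p/2}e^{o(p)}$. So the volume $|\mathcal G_n|$ is at least $e^{-o(p)}$ times that of a ball of radius $\sqrt\rho$. Proposition \ref{amplify} gives an estimator $\check\beta$, based on $m+\lceil\gamma m\rceil\le n_1$ observations, which is within $r_2$ of $\beta$ with probability tending to one uniformly on $\mathcal G_n\times\Nb_{\eta_1/2}(F_0)$.

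\medskip\noindent\emph{Step 3: random centers.} Draw a Poisson process on $\R^p$ with intensity $n/|\mathcal G_n|$, independently of the data. For each of its points $b$ within $B+r_L$ of $\beta_L$, put $b+\check\beta(\X,\mathbf Y-\X b)$ on a list. With probability $1-e^{-n}$ the process has a point $b$ with $\beta-b\in\mathcal G_n$, and one such point can be chosen independently of the data. So the list contains a vector within $r_2$ of $\beta$ with probability tending to one.

On the event of Step 1, the length of the list is at most the number of Poisson points within $B+2r_L$ of $\beta$. The mean of this number is at most
\[
ne^{o(p)}\big\{1+(1+2r_L)/\sqrt\rho\big\}^p\le e^{c_1\gamma n/2+o(n)}.
\]
Markov's inequality and Proposition \ref{select}, applied to the next $\lfloor\gamma n\rfloor$ observations, give the pilot. We break ties at random and return $\beta_L$ if the list is empty.

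\medskip\noindent\emph{Step 4: unknown covariance.} Given the design and the errors, the law of the resulting estimator of $\theta$ does not depend on $\beta$, because $\beta_L$ is equivariant and the Poisson process is stationary. The column space of the full design has the same law for every $\Sigma$. Replace the design by a draw from the law of a standard Gaussian matrix conditioned to have this column space. The new design is standard Gaussian and independent of the errors, and the responses still follow a linear model in it with the same errors. The estimator therefore has the same law as when $\Sigma=I_p$ and $\beta=0$.

\subsection{Proof of Theorem \ref{sparse}}

The assumptions imply $s=o(n)$. Form $s$ disjoint blocks of $M=\lfloor p/s\rfloor$ coordinates.

\medskip\noindent\emph{Step 1: $v_-\ge\min\{B^2,v_\delta\}$.} This is an all-or-nothing statement of the kind proved by Reeves et al.\ (2019) for normal errors. Let $0<v<\min\{B^2,v_\delta\}$. Choose $t>1$ with $\delta':=\delta-t\{H(v)-H(0)\}>0$, and put $m=\lfloor tn\rfloor$. Let the prior place the value $\sqrt{v/s}$ at one uniformly chosen coordinate in each block, independently.

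For a set $S$ of blocks, let $\beta_S$ be the part of $\beta$ in $S$, and put $u_S=v(1-|S|/s)$. Define
\[
\mathcal Z_S=M^{-s}\sum_b\prod_{i\le m}f_0(Y_i-X_i^Tb),\qquad
\mathcal Q_S=\prod_{i\le m}f_{u_S}(Y_i-X_i^T\beta_S),
\]
where $b$ runs over the points of the prior that agree with $\beta$ exactly on the blocks in $S$. The sum $\mathcal Z=\sum_S\mathcal Z_S$ is the density of the responses given the design. Fix $\varepsilon>0$. With probability tending to one, the following hold for all $2^s=e^{o(n)}$ sets $S$.
\begin{itemize}
\item $\mathcal Z_S\le e^{\varepsilon n}M^{-|S|}\mathcal Q_S$. Indeed, given $\beta$, the errors and the columns in the support of $\beta$, the mean of $\mathcal Z_S$ is at most $M^{-|S|}\mathcal Q_S$.
\item $\mathcal Z\ge e^{-\varepsilon n}\mathcal Q_\emptyset$, because $\E[\mathcal Q_\emptyset/\mathcal Z]\le1$.
\item $|\log\mathcal Q_S+mH(u_S)|\le\varepsilon n$, by Bernstein's inequality. Here the $Y_i-X_i^T\beta_S$ are independent with density $f_{u_S}\le K$, and $\int f_{u_S}^{1-\nu/4}$ is bounded.
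\end{itemize}
Concavity gives $H(v)-H(u_S)\le(|S|/s)\{H(v)-H(0)\}$. Thus
\[
\mathcal Z_S/\mathcal Z\le\exp\{4\varepsilon n-\delta'n|S|/s+o(n)\}.
\]
As $\varepsilon$ is arbitrary, a posterior draw agrees with $\beta$ on $o_P(s)$ blocks, and $\|\beta-\beta'\|^2\to2v$ in probability. Lemma \ref{replica} ii) gives $v_-\ge v$.

\medskip\noindent\emph{Step 2: $v_+\le\min\{B^2,v_\delta\}$.} The zero estimator gives $v_+\le B^2$. Suppose $v_\delta<r^2<v_+$. Choose $t<1$ with $t\{H(r^2)-H(0)\}>\delta$, and put $m=\lfloor tn\rfloor$. Along a subsequence, Lemmas \ref{prior} and \ref{replica} i) give priors on $\Theta_n$ under which two posterior draws given $D_{m-1}$ have squared distance above $2r^2$ with probability tending to one. We bound the mutual information $\mathcal I(\beta;D_m)$ in two ways.

First, $\Theta_n$ has an $\varepsilon$-net with $e^{(\delta+o(1))n}$ points. Let $b$ be the net point nearest to $\beta$. The density of $Y_i-X_i^Tb$ is a mixture of the $f_u$ with $u\le\varepsilon^2$, so its entropy is at most $H(0)+\epsilon'$, where $\epsilon'\to0$ as $\varepsilon\to0$. By the chain rule, $\mathcal I(\beta;D_m)\le(\delta+o(1))n+m\epsilon'$. Hence
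\begin{equation}\label{capacity}
\mathcal I(\beta;D_m)\le(\delta+o(1))n.
\end{equation}

Second, the increments $\mathcal I_j=\mathcal I(\beta;Y_j\mid X_j,D_{j-1})$ are nonincreasing, so $\mathcal I(\beta;D_m)\ge m\mathcal I_m$. We obtain a contradiction with (\ref{capacity}) once we show
\begin{equation}\label{increment}
\liminf\mathcal I_m\ge H(r^2)-H(0).
\end{equation}
Consider one observation when $\beta$ is uniform on $k$ points. Its information about $\beta$ depends only on the distances between the points, and it does so continuously. If all squared distances equal $2a$, the projections $X^T\beta_l$ have the law of $\sqrt aZ_l$ up to a common shift. By Jensen's inequality in $Z_2,\dots,Z_k$, the information is then at least
\[
\E\log\frac{f_0(U)}{f_a(U+\sqrt aZ_1)+K/k}\ \ge\ H(a)-H(0)-\frac4\nu\Big(\frac Kk\Big)^{\nu/4}\int f_a^{1-\nu/4},
\]
where we used $\log(1+x)\le(4/\nu)x^{\nu/4}$. Given $\varepsilon>0$, we can therefore fix $k$ and a finite partition of $[2r^2,4B^2]$ into short intervals with the following property. Any $k$ points whose squared distances all lie in one interval give information at least $H(r^2)-H(0)-\varepsilon$.

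Now place $\beta$ at a uniformly random position in a list with $\ell-1$ posterior draws, where $\ell$ is large and fixed. Given $D_{m-1}$ and the list, the position of $\beta$ is uniform. With probability tending to one, all squared distances lie in $[2r^2,4B^2]$. By repeated use of Ramsey's theorem, all but $\varepsilon\ell$ positions can then be partitioned into $k$-sets of the above kind, by a rule depending only on the list. Reveal the list and the $k$-set containing $\beta$, if there is one. This cannot increase the conditional entropy of $Y_m$, and it leaves $\beta$ uniform on the $k$-set. So $\mathcal I_m\ge(1-\varepsilon-o(1))\{H(r^2)-H(0)-\varepsilon\}$, which proves (\ref{increment}).

\medskip\noindent\emph{Step 3: the dimension term.} By Theorem \ref{main} and $e(\theta)\ge0$, it remains to show $e(\theta)\le(1-d/2)_+$. We use a standard second moment argument, as in Verzelen and Gassiat (2018).

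For small $\eta$ there are $\Delta>0$ and a law $G$ such that $G*\varphi_\Delta\in\Nb_{\eta/2}$ and $t\mapsto\theta(G*\varphi_{\Delta+t})$ has a nonzero derivative at $0$. To see this, start from $G=(1-\Delta)F_0+\Delta N(0,1)$ with $\Delta$ small. The derivative is a nonzero multiple of $\int\psi''dG$, where $\psi=\chi*\varphi_\Delta$. For the scale, take $\chi=\chi_\alpha(\cdot/\sigma_\alpha(G*\varphi_\Delta))$. The function $\psi''$ is not constant, since $\psi$ is bounded and nonconstant. For the scale, $\psi''$ is also outside the span of $1$ and $\psi$, by a comparison of polynomial degrees. If the integral vanishes, add to the density of $G$ a small bounded function of compact support which is orthogonal to $1$, and to $\psi$ in the case of the scale, but not to $\psi''$.

Let $a>(1-d/2)_+$ and $t=n^{-a}$. We compare $\beta=0$ and errors $G*\varphi_{\Delta+t}$ with a random $\beta$ and errors $G*\varphi_\Delta$. The random $\beta$ follows the prior of Step 1 with $v=t$, with independent random signs on its entries. Adding independent noise cannot increase total variation, so we may drop $G$. A Gaussian integration then gives, for two independent prior draws,
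\[
1+\chi^2\text{-divergence}=\E(1-\varrho)^{-n}\le\E e^{n\varrho+n\varrho^2},\qquad\varrho=\beta^T\beta'/(\Delta+t).
\]
Put $y=nt/(s\Delta)$, so that $y=o(\log p)$. The number $N_0$ of common support points is binomial with parameters $s$ and $1/M$. We have $n\varrho^2\le N_0\min\{y,y^2\}$ for large $n$, and $\E[e^{n\varrho}\mid N_0]\le(\cosh y)^{N_0}$. Therefore
\[
\log\E(1-\varrho)^{-n}\le\frac sM\big(e^{\min\{y,y^2\}}\cosh y-1\big)\le C\frac sMy^2e^{2y}=n^{2-2a}p^{-1+o(1)}\to0 .
\]
The two hypotheses are asymptotically indistinguishable. Hence $R_n(\theta,\eta)\ge cn^{-a}$, and $e(\theta)\le a$.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ahlswede, R., G\'acs, P. and K\"orner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. \emph{Z. Wahrsch. Verw. Gebiete} 34.
\item Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA} 116. arXiv:1708.03395.
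\item Bean, D., Bickel, P. J., El Karoui, N. and Yu, B. (2013). Optimal M-estimation in high-dimensional regression. \emph{Proc. Natl. Acad. Sci. USA} 110.
\item Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. \emph{Bernoulli} 15.
\item Castilla, E., Ghosh, A., Jaenada, M. and Pardo, L. (2020). On regularization methods based on R\'enyi's pseudodistances for sparse high-dimensional linear regression models. arXiv:2007.15929.
\item Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101.
\item El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{J. Mach. Learn. Res.} 19. arXiv:1608.00696.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19.
\item Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.
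\item Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \emph{Biometrika} 88.
\item Liu, J., van Handel, R. and Verd\'u, S. (2020). Second-order converses via reverse hypercontractivity. \emph{Math. Stat. Learn.} 2.
\item Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. \emph{Ann. Statist.} 24.
\item Maronna, R. A. and Yohai, V. J. (2010). Correcting MM estimates for ``fat'' data sets. \emph{Comput. Statist. Data Anal.} 54.
\item Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23.
\item Portnoy, S. (1986). Asymptotic behavior of the empiric distribution of M-estimated residuals from a regression model with many parameters. \emph{Ann. Statist.} 14.
\item Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. \emph{Conference on Learning Theory}.
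\item Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24.
\end{list}

\end{document}
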